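# Projection Approach to the Oracle Property of the Fused Lasso – Selection Consistency and Asymptotic Normality from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When related studies are combined, their regression coefficients can be clustered by a fused lasso whose ordering and weights come from an initial estimate. Tang and Song (2016) gave an oracle theorem for this method in generalized linear models. Proofs of such theorems usually treat the estimation error and the exact zeros separately, by means of epi-convergence, optimality conditions or an auxiliary restricted estimator. In this paper, we obtain both from one elementary inequality: projecting any point onto a small disc in the subspace of correctly clustered coefficients lowers the objective function, unless the point is already in the disc. Existence, selection consistency and asymptotic normality follow together. The proof is self-contained and does not need consistency of the estimated ranks, which fails when true coefficients are tied. We also identify three situations in which the original statement needs correction, and prove the corrected statements by the same argument.

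**Keywords:** Fused lasso, Data integration, Oracle property, Convexity, Generalized linear models

## 1. Introduction

A covariate measured in several studies often has the same effect in some of them and different effects in others. The method FLARCC of Tang and Song (2016) learns this pattern by sorting initial estimates and penalizing the differences between neighbors. It combines the fused lasso (Tibshirani et al., 2005), adaptive weights (Zou, 2006) and estimated orderings (Ke et al., 2015; Wang et al., 2016). Its main guarantee, Theorem 3 of that paper, is an oracle property: the clusters are recovered with probability tending to one, and the remaining parameters are estimated as efficiently as if the clusters were known.

A limit distribution cannot distinguish a small difference from an exact zero (see Hejný et al., 2024), so existing proofs work in stages. Zou (2006) finds the limit distribution by epi-convergence (Geyer, 1994; Knight and Fu, 2000), and then obtains the zeros from the Karush–Kuhn–Tucker conditions. Viallon et al. (2016) extend this theory to fusion along a graph. Tang and Song (2016) refer to Zou's proof for both stages and add a lemma on rank consistency. Fan and Li (2001) avoid epi-convergence by proving in turn a rate, sparsity, and an expansion of the stationarity equations. The primal-dual witness method (Wainwright, 2009; Lee et al., 2015) analyzes a restricted estimator and then certifies that it solves the full problem.

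Two earlier arguments are closest to ours. Hjort and Pollard (1993) use convexity to confine a minimizer to a small ball around a linear statistic. This gives consistency and normality together, but no exact zeros. Ke et al. (2015), working with least squares and concave penalties, compare a nearby point with its projection onto the true subspace to show that the oracle estimator is a local minimizer. We borrow both ideas, as well as the observation of Ke et al. that the order inside a true cluster is immaterial. Our bound on the penalty is the familiar decomposability inequality (Negahban et al., 2012), and the fact that a steep penalty enforces a constraint is the principle of exact penalization (Clarke, 1983).

In this paper, we replace the ball of Hjort and Pollard by a flat disc inside the true subspace, and compare every point with its projection onto that disc. One inequality then places all minimizers in the disc. Because the disc is flat, the fusion is exact, and because it is small, the estimator is asymptotically normal. No preliminary rate for the penalized estimator, optimality condition, restricted estimator or theorem on convergence of minimizers is needed. The only limit theorems used are the law of large numbers, the central limit theorem and Slutsky's lemma. We have not found this argument in earlier work.

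Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the complete proofs. Appendix B shows why the corrections to the original statement cannot be avoided.

## 2. Method of Parameter Fusion

This section recalls the model and the estimator of Tang and Song (2016).

### 2.1 Notations and Model

There are $K$ independent studies and $p$ covariates, with $K$ and $p$ fixed. The coefficients form a vector $\beta=(\beta_{j,k})\in\mathbb R^d$, $d=Kp$, with true value $\beta^*$. Study $k$ supplies $n_k$ independent copies $(X_k^{(i)},Y_k^{(i)})$ of a pair $(X_k,Y_k)$, where $X_k\in\mathbb R^d$ is a row of the combined design matrix. Put $n=\min_k n_k$ and $N=\sum_k n_k$. All limits are taken as $n\to\infty$.

The data follow a generalized linear model with convex cumulant function $\phi$, so that
$$E(Y_k\mid X_k)=\phi'(X_k^\top\beta^*),\qquad \operatorname{Var}(Y_k\mid X_k)=\phi''(X_k^\top\beta^*).$$
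The loss function gives every study the same weight:
$$L(\beta)=\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\Big\{\phi\big(X_k^{(i)\top}\beta\big)-Y_k^{(i)}X_k^{(i)\top}\beta\Big\}.$$
Let $J_k=E\{\phi''(X_k^\top\beta^*)X_kX_k^\top\}$ and $J=K^{-1}\sum_kJ_k$.

### 2.2 Ordering and Estimator

An *ordering* specifies, for each covariate $j$, a permutation $\sigma_j$ of the studies and one study $a_j$, called the *anchor*. Its *matrix* is the invertible linear map $\beta\mapsto\theta$ given by
$$\theta_{j,1}=\beta_{j,a_j},\qquad \theta_{j,k}=\beta_{j,\sigma_j(k)}-\beta_{j,\sigma_j(k-1)},\quad k=2,\dots,K.$$
The ordering *of a vector* sorts the coefficients of each covariate increasingly and anchors at one of least absolute value, with ties broken by study index.

Let $\tilde\beta$ be an initial estimator. Write $W$ and $\hat W$ for the orderings of $\beta^*$ and $\tilde\beta$, and $T$ and $\hat T$ for their matrices. Put $\theta^*=T\beta^*$ and $\tilde\theta=\hat T\tilde\beta$. For fixed $r>0$, $s\ge0$ and $\alpha\ge0$, the adaptive weights are
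$$\omega_{j,1}=\alpha|\tilde\theta_{j,1}|^{-r},\qquad \omega_{j,k}=R_j^{-s}|\tilde\theta_{j,k}|^{-r}\quad(k\ge2),\qquad R_j=\Big|\sum_{l=2}^K\tilde\theta_{j,l}\Big|.$$
We use the conventions $1/0=\infty$, $0\cdot\infty=0$ and $0^0=1$, so an infinite weight acts as a constraint. With $e$ running over the pairs $(j,k)$, the FLARCC estimator is
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\Big\{NL(\beta)+\lambda_N\sum_e\omega_e|(\hat T\beta)_e|\Big\},\qquad \hat\theta=\hat T\hat\beta.\tag{1}$$
Any measurable choice of minimizer is allowed, and $\hat\beta$ is arbitrary if there is none. A covariate declared homogeneous in advance has one coefficient, hence an anchor and no differences. The proofs apply to that case unchanged.

## 3. Large-sample Properties

We begin with the projection inequality, which is deterministic. In its statement, norms, gradients and projections refer to an arbitrary inner product on $\mathbb R^d$.

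**Theorem 1** *Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal M$. For $z\in\mathbb R^d$ and $\epsilon>0$, define the disc*
$$D=\{t\in\mathcal M:\|t-\Pi z\|\le3\epsilon\}.$$
*Let $f,g:\mathbb R^d\to(-\infty,\infty]$ have finite, continuous restrictions to $D$, with $f$ convex and differentiable at each point of $D$. Assume that, for all $t\in D$ and $h\in\mathbb R^d$,*
$$\|\nabla f(t)-(t-z)\|\le\epsilon,\tag{2}$$
$$g(t+h)-g(t)\ge(\|z\|+3\epsilon)\|h-\Pi h\|-\epsilon\|h\|.\tag{3}$$
*Then every $u\in\mathbb R^d$ and its nearest point $t$ in $D$ satisfy*
$$(f+g)(u)\ge(f+g)(t)+\epsilon\|u-t\|.\tag{4}$$
*In particular, $f+g$ attains its minimum, and all its minimizers lie in $D$.*

In the application, $f$ is the loss and $g$ is the penalty. Leaving the disc across its rim raises the loss, and leaving it perpendicularly raises the penalty by more than the loss can fall.

Let $\mathcal A=\{e:\theta^*_e\ne0\}$ and $\hat{\mathcal A}=\{e:\hat\theta_e\ne0\}$. If $\alpha=0$, the anchor coordinates $(j,1)$ are unpenalized, and we include them in both sets. From now on, $\mathcal M$ is the subspace of vectors $\beta$ such that

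- $\beta_{j,k}=\beta_{j,l}$ whenever $\beta^*_{j,k}=\beta^*_{j,l}$;
- if $\alpha>0$, also $\beta_{j,k}=0$ whenever $\beta^*_{j,k}=0$.

Call an ordering *compatible* if, for every $j$,
$$\beta^*_{j,\sigma_j(1)}\le\dots\le\beta^*_{j,\sigma_j(K)}\qquad\text{and}\qquad|\beta^*_{j,a_j}|=\min_k|\beta^*_{j,k}|.$$
Say that $\beta^*$ has a *sign tie* if, for some $j$, this minimum is attained by both a positive and a negative coefficient. The next lemma shows that all compatible orderings describe the same subspace, so the ranks themselves need not converge.

**Lemma 2** *If $\tilde\beta$ is consistent, then $\hat W$ is compatible with probability tending to one. The matrix $T'$ of any compatible ordering has the following properties:*

*(a) $|(T'\beta^*)_e|=|\theta_e^*|$ for all $e$;*

*(b) $\mathcal M=\{\beta:(T'\beta)_e=0\text{ for all }e\notin\mathcal A\}$;*

*(c) if $\beta^*$ has no sign tie, then $T'\beta=T\beta$ for all $\beta\in\mathcal M$.*

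Let $B$ consist of the columns of $T^{-1}$ indexed by $\mathcal A$, and put $I_{11}=B^\top JB$. For studies of equal size, $I=(T^{-1})^\top JT^{-1}$ is the Fisher information for $\theta$ per observation, and $I_{11}$ is its submatrix on $\mathcal A$. We can now state the main theorem.

**Theorem 3** *Assume the regularity conditions (C1)–(C3) of Appendix A. Let $\tilde\beta$ be any root-$n$ consistent estimator, and let $\lambda_N/\sqrt N\to0$ and $\lambda_NN^{(r-1)/2}\to\infty$. Then (1) has a solution with probability tending to one, and the following hold.*

*(i) (Selection Consistency) $P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(ii) (Asymptotic Normality) If $n_k/N\to1/K$ for all $k$ and $\beta^*$ has no sign tie, then*
$$\sqrt N(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})\xrightarrow{d}\mathcal N(0,I_{11}^{-1}).$$

*(iii) (General Form) If $n_k/N\to\rho_k>0$ for all $k$, then, with or without sign ties,*
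$$\sqrt N\{(T\hat\beta)_{\mathcal A}-\theta^*_{\mathcal A}\}\xrightarrow{d}\mathcal N\big(0,\,I_{11}^{-1}B^\top\Sigma B\,I_{11}^{-1}\big),\qquad\Sigma=\sum_{k=1}^K\frac{J_k}{K^2\rho_k}.$$
*If there is no sign tie, then also $P(\hat\theta=T\hat\beta)\to1$.*

*The same conclusions hold when the true ordering $W$ is used in place of $\hat W$. In that case sign ties need not be excluded.*

Parts (i) and (ii) are Theorem 3 of Tang and Song (2016), and the final assertion gives their Theorem 1. The conditions on the model, the initial estimator and the tuning parameter are theirs. We have made three qualifications explicit, and Appendix B shows that the statement is false without each of them.

First, their proof takes the study sizes to be equal. This does lose generality, and (iii) gives the covariance for unequal proportions. Second, under a sign tie the estimated anchor switches between two different true values. Part (iii) covers this case by expressing the same estimator in fixed coordinates. Third, when $\alpha=0$, nothing sets an anchor to zero, which is the reason for our convention on $\mathcal A$ and $\hat{\mathcal A}$. If no true coefficient is zero, the proof gives the result without that convention.

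## 4. Concluding Remarks

The oracle property of FLARCC rests on inequality (4). The loss enters through its convexity and one linearization of its gradient. The penalty enters through the triangle inequality and the orders of magnitude of its weights. Since (4) holds sample by sample, the dependence between the ordering, the weights and the data needs no separate treatment.

Like the original theorem, Theorem 3 keeps $K$, $p$ and $\beta^*$ fixed. Theorem 1 has no constants that depend on the dimension, but using it with growing $K$ would require quantitative verification of (2) and (3), which we have not attempted.

## Appendix A. Theorem Proofs

Write $|\cdot|$ for the Euclidean norm. The regularity conditions are as follows.

**(C1)** The matrix $J$ is finite and positive definite.

**(C2)** There are an open ball $\mathcal O$ centered at $\beta^*$ and a function $G$ such that, for each $k$, $|\phi'''(X_k^\top\beta)|\le G(X_k)$ for all $\beta\in\mathcal O$, and $E\{G(X_k)|X_k|^3\}<\infty$.

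**(C3)** $N=O(n)$.

Conditions (C1) and (C2) are the two conditions of Tang and Song (2016), written in terms of $\beta$. Condition (C3) relaxes their assumption $N=Kn$.

**Proof of Theorem 1:** Split $h=u-t$ into $x=\Pi h=\Pi u-t$ and $y=h-\Pi h$. By Pythagoras' theorem, $t$ is also the point of $D$ nearest to $\Pi u$. Hence either $x=0$, or $t-\Pi z$ has length $3\epsilon$ and the same direction as $x$. Since $t\perp y$ and $z-\Pi z\perp x$,
$$\langle t-z,h\rangle=\langle t-\Pi z,x\rangle-\langle z,y\rangle\ge3\epsilon\|x\|-\|z\|\|y\|.$$
Convexity and (2) therefore give
$$f(u)-f(t)\ge\langle\nabla f(t),h\rangle\ge3\epsilon\|x\|-\|z\|\|y\|-\epsilon\|h\|.$$
Adding (3), we obtain
$$(f+g)(u)-(f+g)(t)\ge3\epsilon(\|x\|+\|y\|)-2\epsilon\|h\|\ge\epsilon\|h\|.$$
This is (4). It shows that a minimizer over the compact set $D$ is a global minimizer, and that no point outside $D$ is one. ■

**Proof of Lemma 2:** There are finitely many strict inequalities among the entries of $\beta^*$ and among their absolute values. With probability tending to one, $\tilde\beta$ satisfies all of them, and then $\hat W$ is compatible.

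Fix $j$. All compatible orderings produce the same sorted list of true values and the same absolute true value at the anchor. This proves (a).

Equal values form consecutive runs in that list. The differences with indices outside $\mathcal A$ are exactly those within runs, and they all vanish if and only if $\beta_{j,\cdot}$ is constant on each run. The index $(j,1)$ lies outside $\mathcal A$ exactly when $\alpha>0$ and some run has true value zero. The anchor then belongs to that run. This proves (b).

For $\beta\in\mathcal M$, the entry $\beta_{j,k}$ depends on $k$ only through $\beta^*_{j,k}$. Compatible orderings have the same true value at each position and, if there is no sign tie, at the anchor. This proves (c). ■

**Proof of Theorem 3:** By Lemma 2, we may work on the event that $\hat W$ is compatible. Give $\mathbb R^d$ the inner product $\langle u,v\rangle=u^\top Jv$. Let $\dot L$ and $\ddot L$ be the ordinary gradient and Hessian of $L$, and put
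$$S=-\sqrt N\,\dot L(\beta^*),\qquad z=J^{-1}S,\qquad w_e=\lambda_N\omega_e/\sqrt N.$$
In the variable $u=\sqrt N(\beta-\beta^*)$, the objective in (1) is $f+g$, where
$$f(u)=NL(\beta^*+u/\sqrt N),\qquad g(u)=\sum_ew_e\big|\sqrt N(\hat T\beta^*)_e+(\hat Tu)_e\big|.$$
The score $S$ has mean zero and covariance $\sum_kNJ_k/(K^2n_k)$, which is bounded by (C1) and (C3). Thus $z=O_p(1)$. Fix $\epsilon>0$ and let $D$ be the disc of Theorem 1, so that $\sup_{t\in D}|t|=O_p(1)$. We check that (2) and (3) hold with probability tending to one.

*The loss.* Whenever $\beta^*+t/\sqrt N\in\mathcal O$, Taylor's formula for $\phi'$ and (C2) give
$$\big|\sqrt N\,\dot L(\beta^*+t/\sqrt N)+S-Jt\big|\le\big|\{\ddot L(\beta^*)-J\}t\big|+\frac{|t|^2}{2\sqrt N}\sum_{k,i}\frac{G(X_k^{(i)})|X_k^{(i)}|^3}{Kn_k}.$$
With probability tending to one, this applies to every $t\in D$. By the law of large numbers, $\ddot L(\beta^*)\to_pJ$ and the last sum is $O_p(1)$, so the right side is $o_p(1)$ uniformly on $D$. The vector on the left equals $J\{\nabla f(t)-(t-z)\}$, because $\nabla f$ is $J^{-1}$ times the ordinary gradient. This gives (2).

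*The penalty.* There are finitely many orderings, so root-$n$ consistency, (C3) and Lemma 2(a) give $|\tilde\theta_e|=|\theta_e^*|+O_p(N^{-1/2})$. The sum defining $R_j$ telescopes, so $R_j\to_p\max_k\beta^*_{j,k}-\min_k\beta^*_{j,k}$. This limit is positive if covariate $j$ has a nonzero true difference. Hence $\omega_e=O_p(1)$ for $e\in\mathcal A$, and $1/\omega_e=O_p(N^{-r/2})$ for $e\notin\mathcal A$. The conditions on $\lambda_N$ yield
$$w_e\to_p0\quad(e\in\mathcal A),\qquad w_e\to_p\infty\quad(e\notin\mathcal A).\tag{5}$$

For $t\in\mathcal M$ and $e\notin\mathcal A$, Lemma 2(b) gives $(\hat T\beta^*)_e=(\hat Tt)_e=0$. Thus, once the weights on $\mathcal A$ are finite, the restriction of $g$ to $\mathcal M$ is finite and continuous. For all $t\in\mathcal M$ and $h\in\mathbb R^d$, the triangle inequality gives
$$\begin{aligned}g(t+h)-g(t)&\ge\sum_{e\notin\mathcal A}w_e|(\hat Th)_e|-\sum_{e\in\mathcal A}w_e|(\hat Th)_e|\\&\ge C^{-1}\Big(\min_{e\notin\mathcal A}w_e\Big)\|h-\Pi h\|-C\Big(\max_{e\in\mathcal A}w_e\Big)\|h\|,\end{aligned}$$
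where a term with an empty index set is omitted. The second line uses that the seminorms $\sum_{e\notin\mathcal A}|(\hat Th)_e|$ and $\|h-\Pi h\|$ on $\mathbb R^d$ have the same kernel $\mathcal M$, and so are equivalent. One nonrandom constant $C$ serves all of the finitely many compatible orderings. Now (5) and $z=O_p(1)$ give (3).

*The conclusions.* By Theorem 1, with probability tending to one, minimizers exist and all of them lie in $D$. Since $\epsilon$ was arbitrary and $\beta^*\in\mathcal M$,
$$P(\hat\beta\in\mathcal M)\to1,\qquad\sqrt N(\hat\beta-\beta^*)=\Pi z+o_p(1).\tag{6}$$
The first assertion and Lemma 2(b) show that $\hat\theta$ vanishes outside $\mathcal A$ with probability tending to one. The second assertion and Lemma 2(a) give $|\hat\theta_e|\to_p|\theta^*_e|$, so every nonzero coordinate is retained. This proves (i).

By Lemma 2(b), the columns of $B$ form a basis of $\mathcal M$. Hence $\Pi z=B(B^\top JB)^{-1}B^\top Jz=BI_{11}^{-1}B^\top S$. Applying $T$ in (6) and keeping the coordinates in $\mathcal A$, we get
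$$\sqrt N\{(T\hat\beta)_{\mathcal A}-\theta^*_{\mathcal A}\}=I_{11}^{-1}B^\top S+o_p(1).$$
If $n_k/N\to\rho_k$, the central limit theorem in each of the independent studies gives $S\xrightarrow{d}\mathcal N(0,\Sigma)$. If there is no sign tie, (6) and Lemma 2(c) give $P(\hat\theta=T\hat\beta)\to1$. This proves (iii). Part (ii) is the case $\rho_k=1/K$, in which $\Sigma=J$.

Compatibility is the only property of $\hat W$ that was used. The proof therefore also applies to $W$, for which $\hat\theta=T\hat\beta$ by definition. ■

## Appendix B. Behavior under Ties and Unequal Sample Sizes

All examples have $K=2$, a single covariate equal to one, and $Y_k\sim\mathcal N(\beta_k^*,1)$. We drop the index $j$ and take $\tilde\beta=(\bar Y_1,\bar Y_2)$, $r=1$, $s=0$ and $\lambda_N=\log N$. Conditions (C1), (C2) and the tuning conditions hold, and up to a constant,
$$L(\beta)=\tfrac14\{(\beta_1-\bar Y_1)^2+(\beta_2-\bar Y_2)^2\}.$$
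When $\alpha=0$, the penalty depends only on $\beta_2-\beta_1$, so
$$\hat\beta_1+\hat\beta_2=\bar Y_1+\bar Y_2.\tag{7}$$

*Tied coefficients.* Let $\beta^*=(1,1)$. The estimated ranks equal the true ranks with probability $P(\bar Y_1\le\bar Y_2)=1/2$. Thus the rank consistency in Lemma 2 of Tang and Song (2016) fails as stated. They remark that order within a cluster is exchangeable, but their proof of the main theorem uses the event that the ranks agree exactly. Our Lemma 2 replaces that step.

*Sign ties.* Let $\beta^*=(-1,1)$ and $n_1=n_2$, so that $\theta_1^*=-1$. By symmetry, the estimated anchor is the second study with probability $1/2$. Since $\hat\beta$ is consistent by (6), $P(\hat\theta_1>0)\to1/2$. Hence $\hat\theta_1$ is not even consistent.

*Unpenalized anchors.* Let $\beta^*=(0,0)$, $n_1=n_2$ and $\alpha=0$. By (7), $\hat\theta\ne0=\theta^*$ almost surely. Selection consistency therefore fails without our convention on anchors.

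*Unequal sample sizes.* Let $\beta^*=(1,1)$, $\alpha=0$ and $n_k/N\to\rho_k>0$. By (6) and (7), $\hat\theta_1=(\bar Y_1+\bar Y_2)/2$ with probability tending to one. The limit distribution of $\sqrt N(\hat\theta_1-1)$ therefore has variance $1/(4\rho_1\rho_2)$. The Fisher information for the common mean is one per observation, and this variance equals one only when $\rho_1=\rho_2$.

Condition (C3) cannot simply be dropped either. In the last example, put $\Delta=\bar Y_2-\bar Y_1$. The difference $\hat\beta_2-\hat\beta_1$ minimizes
$$\delta\mapsto\frac{(\delta-\Delta)^2}{8}+\frac{\lambda_N|\delta|}{N|\Delta|},$$
so it vanishes exactly when $\Delta^2\le4\lambda_N/N$. If $n_2=n_1^2$, then $n_1\Delta^2\xrightarrow{d}\chi_1^2$ while $n_1\lambda_N/N\to0$. The probability of correct fusion then tends to zero.

## References

Frank H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

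Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

Charles J. Geyer. On the asymptotics of constrained M-estimation. *The Annals of Statistics*, 22(4):1993–2010, 1994.

Ivan Hejný, Jonas Wallin, Małgorzata Bogdan, and Michał Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. Available as arXiv:1107.3806.

Zheng Tracy Ke, Jianqing Fan, and Yichao Wu. Homogeneity pursuit. *Journal of the American Statistical Association*, 110(509):175–194, 2015.

Keith Knight and Wenjiang Fu. Asymptotics for lasso-type estimators. *The Annals of Statistics*, 28(5):1356–1378, 2000.

Jason D. Lee, Yuekai Sun, and Jonathan E. Taylor. On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9(1):608–642, 2015.

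Sahand N. Negahban, Pradeep Ravikumar, Martin J. Wainwright, and Bin Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

Lu Tang and Peter X.K. Song. Fused lasso approach in regression coefficients clustering – learning parameter heterogeneity in data integration. *Journal of Machine Learning Research*, 17(113):1–23, 2016.

Robert Tibshirani, Michael Saunders, Saharon Rosset, Ji Zhu, and Keith Knight. Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society: Series B*, 67(1):91–108, 2005.

Vivian Viallon, Sophie Lambert-Lacroix, Holger Hoefling, and Franck Picard. On the robustness of the generalized fused lasso to prior specifications. *Statistics and Computing*, 26:285–301, 2016.

Martin J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

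Fei Wang, Lu Wang, and Peter X.K. Song. Fused lasso with the adaptation of parameter ordering in combining multiple studies with repeated measurements. *Biometrics*, 2016. doi: 10.1111/biom.12496.

Hui Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101(476):1418–1429, 2006.
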